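# The worst-case cost of deterministic stage sizes with iid and non-iid data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed pair of distributions satisfying large-deviation conditions, Xing and Fellouris showed that 3 or 4 stages of deterministic size attain the optimal expected sample sizes as the error probabilities $\alpha,\beta$ go to zero, not too asymmetrically. Here it is determined how much of this guarantee can hold uniformly in the two distributions.

The inefficiency of a test is the larger of the ratios of its two expected sample sizes to the optimal ones. Let $A\ge B$ be the numbers $|\log\alpha|,|\log\beta|$, and let $B_*=\min\{B,\sqrt A\}$. For fixed $K\neq2$, as $\alpha,\beta\to0$, the worst-case inefficiency of the best $K$-stage test over all iid problems is asymptotic to the $K$-th largest of
$$A,\ \log A,\ \log\log A,\ \dots,\qquad B_*,\ \log B_*,\ \log\log B_*,\ \dots$$
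For $K=2$ this gives the correct order.

For non-iid data the exact order is obtained when $\alpha=\beta$ and the sequential benchmark has errors $\alpha/c$, with $c\ge 8$ fixed. Over Markov models with $d$ observed regimes and an arbitrary initial law, it is $\alpha^{-1/K}$ for $K\le d$ and $|\log\alpha|^{1/\lfloor (K-1)/d\rfloor}$ for $K>d$. In particular, changing the law of a single observation turns an iterated logarithm into a power of $|\log\alpha|$.

**Keywords and phrases:** multistage tests, group-sequential tests, minimax efficiency, asymmetric errors, Markov chains.

## 1. Introduction

Wald's Sequential Probability Ratio Test (SPRT) minimizes the expected sample size under each of two simple hypotheses about iid data [8], but it examines the data after every observation. A *multistage* test examines them only a few times, ideally at times fixed in advance. A basic question is how many observations this convenience costs.

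For a fixed testing problem the cost is asymptotically negligible. Lorden [5] proved that three stages of deterministic size are first-order optimal for iid data when $|\log\alpha|$ and $|\log\beta|$ are comparable. Xing and Fellouris [9] extended this to more asymmetric errors and to dependent data, including finite Markov chains, and introduced two 4-stage tests. In [10] they removed the restriction on asymmetry by letting the number of stages grow. Bartroff [2] obtained finer results for adaptive stage sizes.

These optimality theorems hold the two distributions fixed while the errors vanish. The designs in [9], on the other hand, are non-asymptotic and apply to essentially any pair of distributions. This leaves open what they, or any other $K$-stage designs, guarantee for *all* pairs at given error levels.

Some results of this kind are available for one stage. For a Brownian drift and equal errors, the fixed sample size is at most four times the expected sample size of the SPRT [3]. Pensia, Jog and Loh [6] determined the fixed sample size for general iid problems up to universal constants.

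In this work we find the worst-case inefficiency for every fixed number of stages. With $\alpha=\beta\to0$ and $L=|\log\alpha|$, the results are as follows.

| Data | Worst-case inefficiency with $K$ stages | Stages needed to keep it below a large constant |
|---|---|---|
| iid | $L,\ \sqrt L,\ \log L,\ \frac12\log L,\ \log\log L,\ \log\log L,\dots$ for $K=1,2,\dots$ | $2\log^*L+O(1)$ |
| $d$ regimes | $\alpha^{-1/K}$ if $K\le d$; $L^{1/\lfloor (K-1)/d\rfloor}$ if $K>d$ | order $\log L$ |
| arbitrary | $\alpha^{-1/K}$ | order $L$ |

The first row has sharp constants except at $K=2$, and we prove its analogue for arbitrary relative rates of $\alpha$ and $\beta$. The other rows are exact up to constant factors, against a benchmark with errors $\alpha/c$, $c\ge8$. The least favorable problems depend on the error levels, so there is no conflict with [5, 9, 10].

For equal errors, three conclusions about [9] follow.

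- Its 3-stage test is asymptotically minimax over iid problems.
- Its 4-stage tests miss the minimax value by a factor of at least two.
- Its extension from iid data to Markov chains has no uniform counterpart. Over irreducible chains with at most 14 states, the worst-case inefficiency of three deterministic stages is of order $\alpha^{-1/3}$, against $\log\log(1/\alpha)$ for iid data.

Several ingredients have precedents. Lemma 3.1 is a bound in the spirit of Hoeffding [4]. It uses the divergence $1-\int f_0^{1-\theta}f_1^\theta$ with $\theta$ of order $1/|\log\beta|$, whose role in fixed-sample testing was identified in [6], where rare-symbol examples also appear. Iterated logarithms arise in sampling with few rounds in [1] and, as a second-order term, in [11]. Geometric grids are standard in batched bandits [7].

Section 2 formulates the problem. Sections 3 and 4 treat iid and non-iid data, and Section 5 concludes. The proofs are in Appendices A and B.

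We use the following notation. Minimum and maximum are $\wedge$ and $\vee$. We write $x\sim y$ if $x/y\to1$, $x\lesssim y$ if $\limsup x/y\le1$, and $x\asymp y$ if $x/y$ stays between two positive constants. Iterated logarithms and exponentials are
$$\ell_0(z)=z,\quad \ell_{k+1}(z)=\log(\ell_k(z)\vee1),\qquad e_0(r)=r,\quad e_{k+1}(r)=\exp e_k(r).$$
For $r\ge1$ we set
$$h_r(z)=\#\{k\ge0:\ell_k(z)>r\}=\#\{k\ge0:e_k(r)<z\},\qquad \log^*z=h_1(z).$$

## 2. Problem formulation

We observe $X_1,X_2,\dots$, with natural filtration $(\mathcal F_n)$. A *problem* is a pair $(\mathsf P_0,\mathsf P_1)$ of laws of this sequence that are mutually absolutely continuous on each $\mathcal F_n$. The log-likelihood ratio of $\mathsf P_1$ to $\mathsf P_0$ on $\mathcal F_n$ is $\Lambda_n$.

Let $n^*(\alpha,\beta)$ be the least $n$ for which a threshold test on $\Lambda_n$ has errors at most $\alpha$ and $\beta$. As in [9], we require this number to be finite for all $\alpha,\beta\in(0,1)$.

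### 2.1. Tests

A test $\chi=(\tau,D)$ consists of an almost surely finite stopping time $\tau\ge1$ and an $\mathcal F_\tau$-measurable decision $D\in\{0,1\}$. Tests are non-randomized unless stated otherwise. We set
$$\mathcal C(\alpha,\beta)=\{\chi:\mathsf P_0(D=1)\le\alpha,\ \mathsf P_1(D=0)\le\beta\},\qquad \mathcal L_i(\alpha,\beta)=\inf_{\mathcal C(\alpha,\beta)}\mathsf E_i[\tau].$$

The subfamily $\mathcal C_K(\alpha,\beta)$ consists of the tests for which $\tau$ lies in a deterministic set of at most $K$ integers, called *looks*. A test has $K$ *adaptive* stages if $\tau\in\{N_1,\dots,N_K\}$ for stopping times $N_1<\dots<N_K$, where $N_1$ is deterministic and $N_{k+1}$ is $\mathcal F_{N_k}$-measurable.

### 2.2. Goals

The *inefficiency* of $\chi\in\mathcal C(\alpha,\beta)$ is $\max_i\mathsf E_i[\tau]/\mathcal L_i(\alpha,\beta)$. Our first goal is to evaluate
$$R_K(\alpha,\beta)=\sup_{\text{iid problems}}\ \inf_{\chi\in\mathcal C_K(\alpha,\beta)}\ \max_{i\in\{0,1\}}\frac{\mathsf E_i[\tau]}{\mathcal L_i(\alpha,\beta)}.$$
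The test may depend on the problem, so $R_K$ measures only the cost of having few stages. Our second goal is to evaluate its analogue for dependent data. Throughout,
$$a=|\log\alpha|,\quad b=|\log\beta|,\quad A=a\vee b,\quad B=a\wedge b,\quad B_*=B\wedge\sqrt A .$$

## 3. The iid setup

### 3.1. A uniform tail bound

The following bound replaces the large-deviation assumptions of [9]. Its constants do not depend on the problem, and its exponents involve only the optimal expected sample sizes.

**Lemma 3.1.** *For every $\epsilon>0$ there are $M\ge1$ and $\alpha_0>0$ such that, for all $\alpha,\beta\le\alpha_0$, all iid problems and all $n$,*
$$\mathsf P_0(\Lambda_n>-2b)\le Me^{-(1+\epsilon)n/s_0},\qquad \mathsf P_1(\Lambda_n<2a)\le Me^{-(1+\epsilon)n/s_1},$$
*where $s_i=(1+2\epsilon)\mathcal L_i(\alpha,\beta)$.*

*Proof.* Appendix A.

### 3.2. The two-tower test

Fix $\epsilon>0$ and $r\ge1$, and let $s_0,s_1$ be as above. Interchanging the hypotheses if necessary, assume $s_0\le s_1$. Put $N=as_0\wedge bs_1$, and let $\mathcal T$ consist of

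1. the numbers $s_0e_k(r)$, $k\ge0$, that are smaller than $N\wedge rs_1$;
2. the numbers $s_1e_k(r)$, $k\ge0$, that are smaller than $N$;
3. the number $N$.

The test goes through $t\in\mathcal T$ in increasing order. It stops with $D=0$ if $\Lambda_{\lceil t\rceil}\le-2b$ and with $D=1$ if $\Lambda_{\lceil t\rceil}\ge2a$. If neither happens by $t=N$, it decides $D=1$ when $N=as_0$, and $D=0$ otherwise.

**Lemma 3.2.** *For every $\epsilon>0$ there are $C,\alpha_0>0$ with the following property. For all $\alpha,\beta\le\alpha_0$, all iid problems and all $r\ge1$, the two-tower test belongs to $\mathcal C(\alpha,\beta)$, has inefficiency at most $(1+2\epsilon)r+C$, and uses at most*
$$1+h_r(A)+h_r\big(B\wedge\sqrt{rA}\big)$$
*stages.*

*Proof.* Appendix A.

### 3.3. Erasure problems

In the *erasure problem with scales $s_0,s_1>0$*, each observation is erased with probability $e^{-1/s_i}$ under $\mathsf P_i$. Otherwise it is a bit, which differs from $i$ with probability $\alpha$ if $i=0$ and $\beta$ if $i=1$. The alphabet has three letters and both Kullback–Leibler divergences are finite.

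**Lemma 3.3.** *Let $B\ge1$, $y\in[1,B]$, $r\ge2$, $\delta\in(0,1)$ and $\bar r=re^\delta+\log(2r)$. There is an erasure problem in which every test in $\mathcal C(\alpha,\beta)$ with $K$ deterministic or adaptive stages and inefficiency at most $r-1$ satisfies*
$$K\ge1+h_{\bar r}(\delta A/y)+h_{\bar r}(y).$$

*Proof.* Appendix A.

### 3.4. The worst-case inefficiency

Let $\Psi_K$ be the $K$-th largest term, counting multiplicity, of the two sequences $(\ell_k(A))_{k\ge0}$ and $(\ell_k(B_*))_{k\ge0}$ taken together.

**Theorem 3.1.** *Fix $K$ and let $\alpha,\beta\to0$ at arbitrary rates. Then*
$$R_K(\alpha,\beta)\sim\Psi_K\quad\text{if }K\ne2,\qquad R_2(\alpha,\beta)\asymp\Psi_2 .$$
*The same holds if adaptive stages are allowed.*

*Proof.* Appendix A.

**Remarks.** 1) When $\alpha=\beta$, the fourth stage halves the worst-case inefficiency. For $K\ge5$ we have $R_K\sim\ell_{\lfloor(K-1)/2\rfloor}(|\log\alpha|)$, so the sixth, eighth and later even stages bring no first-order gain.

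2) The case $K=1$ says that sequential sampling reduces the sample size of an iid problem by a factor of at most $(1+o(1))A$, and that this factor is attained.

We next let the number of stages grow.

**Theorem 3.2.** *There is an absolute constant $\rho_0$ such that, for every fixed $\rho\ge\rho_0$, the least $K$ with $R_K(\alpha,\beta)\le\rho$ is*
$$\log^*a+\log^*b+O(1)\qquad\text{as }\alpha,\beta\to0 .$$
*If the multistage test may be randomized, with its looks still deterministic, this holds for every fixed $\rho>1$.*

*Proof.* Appendix A.

Finally, we apply these results to the tests of [9], with the average log-likelihood ratio as statistic and the designs recommended there.

**Corollary 3.1.** *Let $\alpha,\beta\to0$.*

*(i) The worst-case inefficiency over iid problems of the 3-stage test of [9] is $\lesssim\log A$. Hence it is $\sim R_3(\alpha,\beta)$ whenever $B\ge\log A$.*

*(ii) If $\alpha=\beta$, that of either 4-stage test of [9] is $\gtrsim2R_4(\alpha,\alpha)$.*

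*Proof.* Appendix A.

The condition $B\ge\log A$ covers the whole regime in which [9] proves its 3-stage test optimal for a fixed problem, namely $A$ bounded by a power of $B$.

## 4. Non-iid data

In this section $\alpha=\beta$ and $L=|\log\alpha|$. Let $\mathfrak A$ be the class of all problems.

Let $\mathfrak M_d$ be the class of problems with *$d$ regimes*. This means that the sample space is partitioned into at most $d$ measurable sets, and that under each hypothesis the law of $X_{n+1}$ given $\mathcal F_n$, $n\ge1$, depends only on which set contains $X_n$. The law of $X_1$ is arbitrary. Thus $\mathfrak M_d$ contains the Markov chains with $d$ states, and $\mathfrak M_1$ consists of independent sequences that are identically distributed from the second term on.

A dependent sequence may remain almost uninformative for a very long time on an event of probability comparable to $\alpha$. To keep the comparison from hinging on such borderline events, we fix $c\ge8$ and define, for a class $\mathfrak P$,
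$$R_K^c(\mathfrak P)=\sup_{\mathfrak P}\ \inf_{\chi\in\mathcal C_K(\alpha,\alpha)}\ \max_i\frac{\mathsf E_i[\tau]}{\mathcal L_i(\alpha/c,\alpha/c)} .$$
Our upper bounds use this allowance. The lower bounds hold a fortiori without it.

The allowance does not change Theorems 3.1 and 3.2. Indeed, their lower bounds are unaffected if the bits in the erasure problem are made $c$ times more reliable.

**Theorem 4.1.** *Fix $K,d\ge1$ and $c\ge8$. As $\alpha\to0$,*
$$R_K^c(\mathfrak A)\asymp\alpha^{-1/K},\qquad R_K^c(\mathfrak M_d)\asymp\begin{cases}\alpha^{-1/K},&K\le d,\\ L^{1/\lfloor(K-1)/d\rfloor},&K>d.\end{cases}$$
*The lower bounds are attained by irreducible Markov chains with at most $4K+2$ states.*

**Theorem 4.2.** *Fix $d\ge1$, $c\ge8$ and $\rho\ge44d$. As $\alpha\to0$, the least $K$ with $R^c_K(\mathfrak M_d)\le\rho$ is of order $\log L$, and the least $K$ with $R_K^c(\mathfrak A)\le\rho$ is of order $L$.*

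*Proofs.* Appendix B.

One exceptional observation therefore raises the required number of stages from about $2\log^*L$ to order $\log L$. The next result shows that this is caused by fixing the stage sizes in advance.

**Theorem 4.3.** *There are absolute constants $c_0,\rho_1$ such that the following holds for $c\ge c_0$ and all small $\alpha$. Every problem in $\mathfrak M_1$ admits a test in $\mathcal C(\alpha,\alpha)$ with at most $2\log^*L+4$ adaptive stages and*
$$\mathsf E_i[\tau]\le\rho_1\mathcal L_i(\alpha/c,\alpha/c),\qquad i=0,1.$$

*Proof.* Appendix B.

## 5. Conclusion

For a fixed problem, [9] obtains the same optimality theory for iid data and for Markov chains. In the worst case the two settings are far apart. For iid data, erasure problems are asymptotically least favorable and adaptive stages bring no first-order gain for fixed $K\ne2$. A single exceptional observation already makes deterministic stages much more costly than adaptive ones.

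We have not determined the constant for $K=2$ in Theorem 3.1. For non-iid data, the constants, the case of unequal errors, and the value of adaptive stages when $d\ge2$ remain open.

## Appendix A

**Proof of Lemma 3.1.** By symmetry it suffices to prove the first bound. Choose $\kappa$ with $1-e^{-\kappa}>(1+\epsilon)/(1+2\epsilon)$. Put $\theta=\kappa/b$, which is at most $1/2$ for small $\beta$, and $\phi=\mathsf E_0[e^{\theta\Lambda_1}]\le1$. For a bounded stopping time $\sigma$ and $G\in\mathcal F_\sigma$, Hölder's inequality gives
$$\mathsf E_0[e^{\theta\Lambda_\sigma};G]\le\mathsf P_1(G)^\theta\,\mathsf P_0(G)^{1-\theta}.\tag{A.1}$$

Take $(\tau,D)\in\mathcal C(\alpha,\beta)$ with $m=\mathsf E_0[\tau]<\infty$. Let $n_0=\lfloor bm\rfloor$ and $\sigma=\tau\wedge n_0$. By telescoping, independence, (A.1) and concavity,
$$\begin{aligned}1-\mathsf E_0[e^{\theta\Lambda_\sigma}]&=(1-\phi)\sum_{k=0}^{n_0-1}\mathsf E_0[e^{\theta\Lambda_k};\tau>k]\\&\le(1-\phi)\sum_{k=0}^{n_0-1}\mathsf P_0(\tau>k)^{1-\theta}\le(1-\phi)\,n_0^\theta m^{1-\theta}\le(1-\phi)\,b^\theta m .\end{aligned}$$

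The event $G=\{\tau\le n_0,\ D=0\}$ satisfies $\mathsf P_1(G)\le\beta$ and, by Markov's inequality, $\mathsf P_0(G^c)\le\alpha+1/b$. Applying (A.1) to $G$ and $G^c$ gives, for small errors,
$$\mathsf E_0[e^{\theta\Lambda_\sigma}]\le e^{-\kappa}+(\alpha+1/b)^{1/2}.$$
Taking the infimum over tests, we obtain
$$(1-\phi)\,\mathcal L_0\ge b^{-\kappa/b}\big(1-e^{-\kappa}-(\alpha+1/b)^{1/2}\big).$$

The right side does not depend on the problem and tends to $1-e^{-\kappa}$. Hence $1-\phi\ge(1+\epsilon)/s_0$ for small $\alpha,\beta$. Finally,
$$\mathsf P_0(\Lambda_n>-2b)\le e^{2\theta b}\phi^n\le e^{2\kappa}e^{-(1-\phi)n}.\qquad\square$$

**Proof of Lemma 3.2.** *Errors.* Under $\mathsf P_0$, the martingale $e^{\Lambda_n}$ reaches $e^{2a}$ with probability at most $\alpha^2$. A forced decision $D=1$ requires $N=as_0$ and $\Lambda_{\lceil N\rceil}>-2b$. By Lemma 3.1 and the same argument under $\mathsf P_1$,
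$$\mathsf P_0(D=1)\le\alpha^2+M\alpha^{1+\epsilon},\qquad\mathsf P_1(D=0)\le\beta^2+M\beta^{1+\epsilon}.\tag{A.2}$$
These bounds are at most $\alpha$ and $\beta$ for small errors.

*Stages.* The first two groups in $\mathcal T$ have $h_r(x)$ and $h_r(y)$ elements, where $x=(N\wedge rs_1)/s_0$ and $y=N/s_1$. We have $x\le a$, $y\le b$ and $xy\le rN/s_0\le rA$. Thus $x\vee y\le A$ and $x\wedge y\le B\wedge\sqrt{rA}$, which gives the stated count.

*Sample sizes.* Let $\mathcal T_0$ be the union of the first two groups and $\mathcal T_1$ the second group. Write $t^+$ for the successor of $t$ in $\mathcal T$. Since $N\wedge rs_1\in\mathcal T$, the construction gives
$$\min(\mathcal T_i\cup\{N\})\le rs_i,\qquad t^+\le s_ie^{t/s_i}\quad(t\in\mathcal T_i).$$
For $i=0$ and $t$ in the second group, this uses $ve^u\le e^{vu}$ with $v=s_1/s_0\ge1$ and $u=t/s_1\ge1$.

Let $\bar\tau\in\mathcal T$ be the point at which the test stops, so that $\tau\le\bar\tau+1$. Lemma 3.1 gives $\mathsf P_i(\bar\tau=t^+)\le Me^{-(1+\epsilon)t/s_i}$. As $e_k(r)\ge k$, for $1\le p<1+\epsilon$ we obtain
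$$\mathsf E_i[(\bar\tau/s_i)^p]\le r^p+M\sum_{t\in\mathcal T_i}e^{-(1+\epsilon-p)t/s_i}\le r^p+2M\sum_{k\ge0}e^{-(1+\epsilon-p)k}.\tag{A.3}$$
Take $p=1$ and use $\mathcal L_i\ge1$. $\square$

**Proof of Lemma 3.3.** In any erasure problem, waiting for the first bit and reporting it gives
$$\mathcal L_i\le(1-e^{-1/s_i})^{-1}\le s_i+1.\tag{A.4}$$

Run a given $K$-stage test on the sequence in which every observation is erased. It looks at times $n_1<\dots<n_k$, with $k\le K$, and stops at $n_k$. Put $n_0=0$. Its decision is wrong under one of the hypotheses, so $e^{-n_k/s_0}\le\alpha$ or $e^{-n_k/s_1}\le\beta$. That is,
$$n_k\ge as_0\wedge bs_1.\tag{A.5}$$
If $j<k$ and the first $n_j$ observations are erased, then $\tau\ge n_{j+1}$. Hence
$$\mathsf E_i[\tau]\ge n_{j+1}e^{-n_j/s_i}.\tag{A.6}$$

Assume without loss of generality that $a\ge b$, and take $s_0=r$ and $s_1=rA/y$. Then (A.5) gives $n_k\ge ys_1$. If the inefficiency is at most $r-1$, then (A.4) gives $\mathsf E_i[\tau]\le rs_i$. By (A.6),
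$$n_{j+1}/s_i\le re^{n_j/s_i}.$$
Since $\log(2r)\le r$, it follows that
$$n_{j+1}/s_i+\log(2r)\le\exp\{n_j/s_i+\log(2r)\}.\tag{A.7}$$

Now let $j$ be the first index with $n_j>\delta s_1$. Then $n_1/s_0\le r$ and $n_j/s_1\le re^\delta$. Iterate (A.7) from index $1$ to $j$ with $i=0$, and from $j$ to $k$ with $i=1$. This yields
$$\delta A/y<n_j/s_0\le e_{j-1}(\bar r),\qquad y\le n_k/s_1\le e_{k-j}(\bar r).$$
Thus $h_{\bar r}(\delta A/y)\le j-1$ and $h_{\bar r}(y)\le k-j$. Adding the two completes the proof. $\square$

**Proof of Theorem 3.1.** We have $\Psi_K\ge\ell_{K-1}(A)\to\infty$. For small errors,
$$\Psi_1=A,\qquad\Psi_2=B_*\vee\log A,\qquad\Psi_3=\log A\wedge(B_*\vee\ell_2(A)),$$
and $\Psi_K\le\tfrac12\log A$ for $K\ge4$. By the definition of $\Psi_K$,
$$h_{\Psi_K}(A)+h_{\Psi_K}(B_*)\le K-1.\tag{A.8}$$

*Upper bounds.* For $K=1$, apply Lemma 3.2 with $r=A$ and let $\epsilon\downarrow0$.

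For $K\ge3$, take $r=(1+\epsilon)\Psi_K\le(1+\epsilon)\log A$ and put $B'=B\wedge\sqrt{rA}$. Either $B'=B_*$, or $\sqrt A=B_*\le B'\le\sqrt{rA}$. In the latter case $B_*>\Psi_K$, and $\ell_k(B')\sim\ell_k(B_*)$ for $1\le k\le K$. In both cases, $h_r(B')\le h_{\Psi_K}(B_*)$ eventually. By (A.8) and Lemma 3.2, the two-tower test has at most $K$ stages and inefficiency $\lesssim(1+2\epsilon)(1+\epsilon)\Psi_K$. Let $\epsilon\downarrow0$.

For $K=2$ and $B\le\sqrt A$, use Lemma 3.2 with $r=\Psi_2$, together with (A.8).

For $K=2$ and $B>\sqrt A$, we have $\Psi_2=\sqrt A$. Use the rule of Section 3.2 with $\mathcal T=\{s_0\sqrt A\wedge N,\ N\}$. The bounds (A.2) still hold. Lemma 3.1 and $e^{-z}\le1/z$ give
$$\mathsf E_i[\tau]\le1+s_0\sqrt A+As_0Me^{-s_0\sqrt A/s_i}\le1+(1+M)\sqrt A\,s_i .$$

*Lower bounds.* For $K=1$, assume $a\ge b$ and take the erasure problem with $s_1=As_0$. By (A.4) and (A.5), the inefficiency is at least $As_0/(s_0+1)$. Let $s_0\to\infty$.

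For $K\ge2$, write $x=\delta A/y$. By Lemma 3.3, $R_K\ge r-1$ as soon as $h_{\bar r}(x)+h_{\bar r}(y)\ge K$, even with adaptive stages.

For $K\ge3$, fix $\delta\in(0,1)$ and take $r=e^{-2\delta}\Psi_K$, so that $\bar r\sim e^{-\delta}\Psi_K$. It suffices to find $K$ terms that are $\gtrsim\Psi_K$ among the $\ell_k(x)$ and $\ell_k(y)$, and then let $\delta\downarrow0$.

- If $K=3$, take $y=B\wedge\log A$. The terms are $x$, $\log x\sim\log A$, and the larger of $y$ and $\ell_2(x)$.
- If $K\ge4$, take $y=B_*$, so that $\delta\sqrt A\le x\le A$. Both $x$ and $\log x$ are $\gtrsim\frac12\log A\ge\Psi_K$, and $\ell_k(x)\sim\ell_k(A)$ for $2\le k<K$. So each of the $K$ largest terms defining $\Psi_K$ remains $\gtrsim\Psi_K$ when $A$ is replaced by $x$.

For $K=2$, take $\delta=1/2$ and $r=\Psi_2/4$, so that $\bar r<\Psi_2/2$ eventually. If $\Psi_2=B_*$, take $y=B_*$; then $x$ and $y$ both exceed $\bar r$. Otherwise take $y=1$; then $x$ and $\log x$ both exceed $\bar r$. $\square$

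**Proof of Theorem 3.2.** *Lower bound.* Let $r=5\rho+1$, $\delta=1/4$ and $y=B_*$, and take the problem from Lemma 3.3. Consider a possibly randomized $K$-stage test with inefficiency at most $\rho$.

By Markov's inequality, there is a value of the auxiliary randomness for which both conditional errors and both conditional expected sample sizes are at most five times their means. For the resulting non-randomized test, the argument for (A.5) gives $n_k\ge ys_1/2$ for small errors. The rest of that proof yields
$$K\ge1+h_{\bar r}\big(A/(4B_*)\big)+h_{\bar r}(B_*/2).$$
The two arguments are at least $\sqrt A/4$ and $\sqrt B/2$, hence eventually at least $\log A$ and $\log B$. Since $\bar r$ is fixed, $K\ge\log^*A+\log^*B-O(1)$.

*Upper bound.* Let $\chi^*=(\tau^*,D^*)$ be the two-tower test with $r=1$ and $\epsilon=2$. It has at most $1+\log^*a+\log^*b$ stages, and its inefficiency is at most an absolute constant $\rho_0$. This proves the first assertion.

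For the second, fix $\eta\in(0,1)$. By (A.2), the errors of $\chi^*$ are eventually at most $\eta\alpha$ and $\eta\beta$. By (A.3) with $p=2$, we have $\mathsf E_i[(\tau^*)^2]\le C\mathcal L_i^2$ for an absolute constant $C$.

For $i=0,1$, choose $(\tau^i,D^i)\in\mathcal C(\alpha,\beta)$ with $\mathsf E_i[\tau^i]\le(1+\eta)\mathcal L_i$. Add to the looks of $\chi^*$ the first $\lceil\eta^{-2}\rceil$ multiples of $\lceil\eta\mathcal L_i\rceil$.

Toss a coin with probability $1-\eta$ of heads, and run $\chi^*$. On heads, also stop at any look by which, for some $i$, the test $(\tau^i,D^i)$ has stopped with $D^i=i$, and decide $i$. Ties are broken arbitrarily. The type-I error is at most $\eta\alpha+(1-\eta)\alpha=\alpha$, and likewise the type-II error is at most $\beta$.

Let $F_i$ be the event that the coin shows tails, or $D^i\ne i$, or $\tau^i>\mathcal L_i/\eta$. Then $\mathsf P_i(F_i)\le4\eta$ for small errors. Outside $F_i$ we have $\tau\le\tau^i+\eta\mathcal L_i$, and always $\tau\le\tau^*$. By the Cauchy–Schwarz inequality,
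$$\mathsf E_i[\tau]\le\big(1+2\eta+2\sqrt{C\eta}\big)\mathcal L_i .$$
For small $\eta$ this is at most $\rho\mathcal L_i$, and at most $2\lceil\eta^{-2}\rceil$ looks were added. $\square$

**Proof of Corollary 3.1.** (i) By [9, (3.10)–(3.12)], the 3-stage test satisfies
$$\mathsf E_0[\tau]\le n^*(\gamma,\beta/2)+\gamma\,n^*(\alpha/2,\beta/2)\qquad\text{for all }\gamma\in(\alpha/2,1),$$
and the symmetric bound holds under $\mathsf P_1$.

Rejecting when $\Lambda_n>-2b$ has type-II error at most $\beta^2\le\beta/2$. So Lemma 3.1 gives $n^*(\gamma,\beta/2)\le1+s_0\log(M/\gamma)$ for every $\gamma\in(0,1)$. With $\gamma=1/a$ we get $\mathsf E_0[\tau]\le s_0(\log a+C)$, where $C$ depends only on $\epsilon$. Similarly, $\mathsf E_1[\tau]\le s_1(\log b+C)$. Let $\epsilon\downarrow0$, and note that $\Psi_3=\log A$ when $B\ge\log A$.

(ii) One of the 4-stage tests can reject only at two times $n_1\le N$, where $N=n^*(\alpha/2,\alpha/3)$ [9, Section 3.2]. The other is symmetric. Put $L=|\log\alpha|$ and take the erasure problem with $s_0=s_1=L$. Then $\mathcal L_1\le L+1$ by (A.4), and $N\ge L^2$ by (A.5).

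Fix $\epsilon\in(0,1)$. If $n_1\ge(1-\epsilon)L\log L$, use $\mathsf E_1[\tau]\ge(1-\alpha)n_1$. Otherwise, the first $n_1$ observations are all erased with probability at least $L^{\epsilon-1}>\alpha$ under both hypotheses. The test cannot reject at $n_1$ on this event, so $\mathsf E_1[\tau]\ge L^2(L^{\epsilon-1}-\alpha)$.

In both cases the inefficiency is $\gtrsim(1-\epsilon)\log L$, whereas $R_4\sim\frac12\log L$. $\square$

## Appendix B

For a given problem, write $\mathcal L_i^c=\mathcal L_i(\alpha/c,\alpha/c)$. Choose tests $(\tau^i,D^i)\in\mathcal C(\alpha/c,\alpha/c)$ with $\mathsf E_i[\tau^i]\le2\mathcal L_i^c$. Let $(\sigma,\Delta)$ be the test that follows whichever of them stops first. Then
$$\mathsf P_i(\Delta\ne i)\le2\alpha/c\le\alpha/4,\qquad S_i:=\mathsf E_i[\sigma]\le2\mathcal L_i^c.\tag{B.1}$$

We first prove two upper bounds and one lower bound.

**Lemma B.1.** *For all $K$ and $\alpha$, $R_K^c(\mathfrak A)\le6(2/\alpha)^{1/K}$.*

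*Proof.* Assume $S_0\le S_1$ and put $r=(2/\alpha)^{1/K}$. Use the looks $\lceil S_0r^k\rceil$, $1\le k\le K$. Report $\Delta$ at the first look that is at least $\sigma$. If there is none, decide $1$ at the last look. By Markov's inequality this adds at most $\alpha/2$ to the type-I error. Moreover, $\tau\le1+r(S_0\vee\sigma)$, so $\mathsf E_i[\tau]\le3rS_i$. $\square$

**Lemma B.2.** *Let $W=1+\lceil200\log(6(d+1)/\alpha)\rceil$. If $r\ge2$ and $m\ge1$ are integers with $r^m\ge W$, then*
$$R^c_{1+dm}(\mathfrak M_d)\le2(1+10d)r .$$

*Proof. The looks.* Given that the current regime is $k$, consider the laws of the next $n$ observations under the two hypotheses. Let $\lambda_k\in\mathbb N\cup\{\infty\}$ be the least $n$ for which their total variation distance exceeds $1/10$. The looks are $1$ and the finite numbers $\lambda_kr^j$, for $1\le k\le d$ and $1\le j\le m$.

Write $t^+$ for the look after $t$, with $t^+=\infty$ for the last one. Say that $t$ *opens a gap* if $t^+>rt$. A finite gap must end at some $\lambda_kr$, so there are at most $d$ finite gaps.

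No progression $\lambda_kr,\dots,\lambda_kr^m$ can straddle a gap. Hence, at a gap, each regime is either *fast*, meaning $\lambda_kr^m\le t$, or *slow*, meaning $\lambda_kr\ge t^+$.

*The test.* At a look $t$, apply the first of the following rules that is relevant.

1. If $\sigma\le t$, stop and report $\Delta$.
2. If $t$ does not open a gap, continue.
3. If $X_1,\dots,X_t$ all lie in fast regimes, stop, and decide $1$ if and only if $\Lambda_t>0$.
4. Otherwise, let $\nu\le t$ be the first time at which a slow regime, say $k$, is visited. Put $w=\nu+\lambda_k-1\ge t^+/r$ and
$$q_j=\mathsf P_0(\sigma\le w,\ \Delta=j\mid\mathcal F_\nu).$$
If some $q_j\ge2/5$, stop and decide such a $j$. If not, continue.

At the last look, rule 4 has $w=\infty$ and $q_0+q_1=1$, so the test always stops. By the definition of $\lambda_k$, the conditional probabilities given $\mathcal F_\nu$ of any event determined by $X_1,\dots,X_w$ differ by at most $1/10$ between the hypotheses.

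*Errors.* Under $\mathsf P_i$, the martingale $Z_n=\mathsf P_i(\Delta\ne i\mid\mathcal F_n)$ has mean at most $\alpha/4$. A wrong decision by rule 1 implies $Z_t=1$. A wrong decision by rule 4 implies $Z_\nu\ge3/10$. By the maximal inequality, these together have probability at most $5\alpha/6$.

For rule 3, fix a gap with at least one fast regime. Let $G$ be the event that $X_1,\dots,X_t$ lie in fast regimes, and let $\lambda$ be the largest $\lambda_k$ among those regimes.

Two laws at total variation distance $v$ have Hellinger affinity at most $\sqrt{1-v^2}$. Therefore, whenever $X_n$ lies in a fast regime,
$$\mathsf E_0\big[e^{(\Lambda_{n+\lambda}-\Lambda_n)/2}\mid\mathcal F_n\big]\le e^{-1/200}.$$
The process $e^{\Lambda_n/2}$ is a $\mathsf P_0$-supermartingale, and $t\ge1+(W-1)\lambda$. Applying the bound to $W-1$ consecutive blocks gives
$$\mathsf E_0[e^{\Lambda_t/2};G]\le e^{-(W-1)/200}\le\frac{\alpha}{6(d+1)}.$$
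The left side bounds both $\mathsf P_0(G,\Lambda_t>0)$ and $\mathsf P_1(G,\Lambda_t\le0)$. There are at most $d+1$ gaps, so rule 3 contributes at most $\alpha/6$ to each error.

*Sample sizes.* Unless $\tau$ is the right end of a finite gap, $\tau\le r\sigma$. If the test continues across a gap at $t$, then $\mathsf P_i(\sigma>w\mid\mathcal F_\nu)\ge1/10$ for both $i$. Thus
$$t^+\mathsf P_i(\tau>t)\le10\,t^+\mathsf P_i(\sigma>t^+/r)\le10\,rS_i .$$
Summing over the finite gaps gives $\mathsf E_i[\tau]\le(1+10d)rS_i$. $\square$

**Lemma B.3.** *Let $J\ge2$ and $m\ge0$ be integers, let $r\ge2$, and put $u=\log(32cJ)$. Suppose that*
$$2\alpha\,u\,r^{J-1}\exp(ur^m)\le1.\tag{B.2}$$
*Then there is a pair of irreducible Markov chains, with at most $4J-2$ states and $\lceil(J-1)/(m+1)\rceil$ regimes, for which $\mathcal L_0^c\le19J$, while every test in $\mathcal C_K(\alpha,\alpha)$ has $\mathsf E_0[\tau]\ge(J-K)r/16$.*

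*Proof.* In the construction, the first observation determines how much evidence is still needed, $u_j$, and how long it takes to collect, $t_j$. Each of $J$ time scales contributes comparably to the expected sample size.

*The chains.* For $1\le j<J$, let
$$t_j=ur^j,\qquad p_j=1/t_j,\qquad u_j=ur^{(j-1)\bmod(m+1)},$$
$$\varepsilon_j=\alpha t_je^{u_j},\qquad k(j)=\lceil j/(m+1)\rceil .$$
Then $u_j\ge u>6$, and $\varepsilon_j\le1/2$ by (B.2). Set also $t_0=1$, $k(0)=1$, $\varepsilon_0=\alpha/(2cJ)$ and $p_0=1-\sum_{j\ge1}p_j\ge1/2$.

For $j\ge1$, the ratio $u_j/t_j$ is at most $1/2$ and depends only on $k(j)$. So we may define $\mu_k>0$ by $\mu_{k(j)}^2=u_j/(12t_j)$.

The states are *headers* $(j,z)$, which belong to regime $k(j)$, and *signals* $[k,z]$, which belong to regime $k$. Here $z\in\{0,1\}$. Under $\mathsf P_i$:

- $X_1$ is a header. Its label is $j$ with probability $p_j$, and given the label, $z\ne i$ with probability $\varepsilon_j$.
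- From regime $k$, with probability $\zeta$ the next observation is an independent copy of $X_1$. Otherwise it is $[k,z]$, where $z=i$ with probability $(1+\mu_k)/2$.

Choose $\zeta>0$ with $\zeta t_{J-1}\le1/2$ and $19J\zeta\le\alpha/(2c)$. Both chains are irreducible. A signal changes $\Lambda$ by at most $1$ in absolute value, and it carries Kullback–Leibler information
$$I_k=\mu_k\log\frac{1+\mu_k}{1-\mu_k}\in[2\mu_k^2,\,3\mu_k^2].$$

*A sequential test.* First suppose that $\zeta=0$. On label $0$, report $z$. On label $j\ge1$, run the SPRT with thresholds $\pm w_j$, where $w_j=\log(2cJp_j/\alpha)$. Each label contributes at most $\alpha/(2cJ)$ to each error.

On label $j\ge1$, we have $|\Lambda_1|=\log((1-\varepsilon_j)/\varepsilon_j)$. Hence
$$w_j-|\Lambda_1|=\log\frac{2cJe^{u_j}}{1-\varepsilon_j}\in(0,2u_j],\qquad\mathsf E_1[\Lambda_1\mid j]=(1-2\varepsilon_j)|\Lambda_1|\ge|\Lambda_1|-1 .$$
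Wald's identity gives $I_{k(j)}\mathsf E_1[\tau-1\mid j]\le2u_j+2\le3u_j$, so $\mathsf E_1[\tau\mid j]\le19t_j$. By symmetry, $\mathsf E_i[\tau]\le19J$ for both $i$.

For the actual value of $\zeta$, also stop, with decision $0$, if a second header appears. Under the natural coupling this does not increase $\tau$, and it adds at most $19J\zeta$ to each error. Thus $\mathcal L_0^c\le19J$.

*The lower bound.* Let $(\tau,D)\in\mathcal C(\alpha,\alpha)$ and $j\ge1$. Let $H_j$ be the event that $X_1=(j,0)$ and no other header appears by time $t_j$. Then
$$\mathsf P_0(H_j)\ge p_j/4,\qquad\mathsf P_0(H_j)\ge\mathsf P_1(H_j)\ge p_j\varepsilon_j/2=\alpha e^{u_j}/2 .$$
So both errors, conditional on $H_j$, are at most $2e^{-u_j}\le1/4$.

Given $H_j$, the divergence between the two laws of the data up to time $t_j$ is at most $t_jI_{k(j)}\le u_j/4$. The data-processing inequality, applied to $G=\{\tau\le t_j,\ D=0\}$, gives
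$$\mathsf P_0(G\mid H_j)\,(u_j-\log2)-\log2\le u_j/4 .$$
Since $u_j>6$, we get $\mathsf P_0(G\mid H_j)\le1/2$, and so $\mathsf P_0(\tau>t_j\mid H_j)\ge1/4$. Therefore
$$\mathsf P_0(\tau\ge t_j,\ X_1\text{ has label }j)\ge\frac1{16\,t_j}.$$
This also holds for $j=0$.

The $J$ intervals $[t_j,rt_j)$ are disjoint. If the test has $K$ deterministic looks, at least $J-K$ of these intervals contain none. For each such $j$, $\tau\ge t_j$ implies $\tau\ge rt_j$, so label $j$ contributes at least $r/16$ to $\mathsf E_0[\tau]$. $\square$

**Proof of Theorem 4.1.** Let $m=\lfloor(K-1)/d\rfloor$. The upper bounds follow from Lemma B.1 and, when $m\ge1$, from Lemma B.2 with $r=\lceil W^{1/m}\rceil$.

For the lower bounds, apply Lemma B.3 with $J=K+1$. The chains have $\lceil K/(m+1)\rceil\le d$ regimes and at most $4K+2$ states. They give $R_K^c(\mathfrak M_d)\ge r/(304J)$.

If $K\le d$, then $m=0$, and (B.2) holds with $r=(2\alpha ue^u)^{-1/K}$. If $K>d$, then (B.2) holds for small $\alpha$ with $r=(L/(2u))^{1/m}$. In both cases $r\ge2$ eventually. For $\mathfrak A$, take $d=K$. $\square$

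**Proof of Theorem 4.2.** For the upper bounds, use Lemma B.2 with $r=2$ and $m=\lceil\log_2W\rceil$, and Lemma B.1 with $K=\lceil\log_2(2/\alpha)\rceil$.

For the lower bounds, use Lemma B.3 with $J=2K$ and $r=609\rho$. It gives $R_K^c\ge r/608>\rho$ provided that (B.2) holds. Let $\gamma>0$ be sufficiently small, depending on $\rho$.

- For $\mathfrak M_d$, take $K=\lfloor\gamma\log L\rfloor$ and $m=2K$. There is one regime, and $ur^m\le L/2$ eventually.
- For $\mathfrak A$, take $K=\lfloor\gamma L\rfloor$ and $m=0$. Then $r^{J-1}\le\alpha^{-1/2}$ and $ue^u=O(L\log L)$.

In both cases (B.2) holds for small $\alpha$. $\square$

**Proof of Theorem 4.3.** Let $\alpha_0\le1/2$ be as in Lemma 3.2 with $\epsilon=1$, and put $c_0=4/\alpha_0$. The first stage consists of $X_1$ alone. Let
$$g_i=\mathsf P_i(\Delta\ne i\mid X_1).$$
If $g_0>\alpha_0$, decide $1$. Otherwise, if $g_1>\alpha_0$, decide $0$.

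In the remaining case $\sigma\ge2$. Given $X_1$, the pair $(\sigma-1,\Delta)$ is then a test for the iid sequence $X_2,X_3,\dots$ with errors $g_0$ and $g_1$.

Round each $g_i\vee(\alpha/4)$ up to the nearest number of the form $\alpha_02^{-k}$, $k\ge0$. Apply to $X_2,X_3,\dots$ the two-tower test with $r=1$ at these two levels. By Lemma 3.2, the total number of stages is at most
$$2+2\log^*(L+\log4)\le2\log^*L+4 .$$
The same lemma bounds the conditional expected number of further observations by $C\,\mathsf E_i[\sigma-1\mid X_1]$, with $C$ absolute. By (B.1), $\mathsf E_i[\tau]\le(1+2C)\mathcal L_i^c$.

In all cases, the conditional error under $\mathsf P_i$ is at most $g_i/\alpha_0+\alpha/2$. By (B.1), the unconditional error is at most $2\alpha/(c\alpha_0)+\alpha/2\le\alpha$. $\square$
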